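# Discrete Choice on Bounded Slates: Reconstruction Below the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of reconstructing an arbitrary *Random Utility Model* on $n$ items, to total variation error $\epsilon$, on every slate of at most $K$ items. For constant $\epsilon$, the best known approach uses $n^{\tilde O(\sqrt K)}$ queries. The square root is the approximate degree of the OR function, and non-adaptive algorithms cannot avoid it: they need $(n/K)^{\Omega(\sqrt K)}$ queries, even with exact answers.

We show that adaptive algorithms can avoid it. For every constant $\gamma>\sqrt2-1\approx0.414$, we give an algorithm that observes only individual choices, and whose number of queries and running time are $\exp(K^{\gamma}\,\mathrm{polylog}(n/\epsilon))$. This improves on the square-root bound once $K$ exceeds a sufficiently large power of $\log(n/\epsilon)$. The same method agnostically learns conjunctions of at most $K$ literals, under any distribution, within the same time bound.

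## 1 Introduction

A platform with a large catalog shows each user a *slate* of items and records the one that is chosen. The platform would like to predict the choices on slates that it has never shown. Slates are much smaller than the catalog, so we fix a bound $K$ on their size. How many of the roughly $n^K$ slates must be tried in order to predict all of them?

**Random utility models.** In a Random Utility Model (RUM), each user draws a ranking of the $n$ items from a common unknown distribution and picks the highest-ranked item on the slate. We make no assumption on this distribution.

Chierichetti, Kumar, and Tomkins [7] showed that about $n^{(1-\epsilon)K}$ exact queries predict all slates of size at most $K$ to error $\epsilon$. They closed by asking how much adaptivity helps in approximate reconstruction. Later work [6] showed that choices among $O(\sqrt K)$ items determine choices among $K$ items to constant error, and that the square root is necessary. This polynomial method leads to an algorithm with $n^{\tilde O(\sqrt K)}$ queries, all fixed in advance.

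### 1.1 Our contributions

**An adaptive algorithm.** Our main result (Theorem 6.1) is that adaptivity lowers the power of $K$ in the exponent. For every constant $\gamma>\sqrt2-1$, every RUM can be reconstructed on all slates of size at most $K$ from

$$\exp\big(K^{\gamma}\log^{c}(n/\epsilon)\big)$$

observed choices, where $c$ depends only on $\gamma$. The same bound holds for the running time and for the time to make a prediction. The output is a predictor, which need not itself be a RUM.

**The value of adaptivity.** In Section 3 we record that non-adaptive algorithms need $(n/K)^{\Omega(\sqrt K)}$ queries for error $1/3$, even if each query returns exact probabilities. For $K=\lfloor\sqrt n\rfloor$ this is $\exp(\Omega(n^{1/4}\log n))$, whereas our algorithm observes $\exp(O(n^{0.21}))$ choices.

**Short conjunctions.** Our method applies to any random set. As a consequence, conjunctions of at most $K$ literals over $n$ variables can be agnostically learned, under any distribution, in time $\exp(K^\gamma\,\mathrm{polylog}(n/\epsilon))$ (Corollary 6.1).

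**The idea.** Fix an item, and let $B$ be the set of items that a random user prefers to it. We must predict $\Pr[B\cap S=\varnothing]$ for every small set $S$. Truncated inclusion–exclusion can fail because the presence in $B$ of a few items $I\subseteq S$ makes other items of $S$ much more likely.

We turn this failure into progress. If many items of $S$ become unusually likely, then $I$ is a short description of a small set that contains much of $S$. We use that set to improve a running guess of $S$. The guess can improve only a few times, so the learner can afford to prepare for every possible history. If only a few items become unusually likely, we set them aside as a smaller instance, and inclusion–exclusion converges on the rest.

Convergence also requires $B\cap S$ to be small on average. We arrange this by subsampling $S$, and we correct for the subsampling with a low-degree polynomial. Each round of the resulting recursion trades the size of the instance for precision, and this trade-off produces the exponent $\sqrt2-1$.

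### 1.2 Related work

To our knowledge, [6] gives the best published bounds for unrestricted RUMs; see also the discussion in [5]. Faster algorithms are known under structural assumptions, such as few rankings [7, 17] or a multinomial logit [5].

The square-root phenomenon goes back to approximate inclusion–exclusion [9, 12] and to the approximate degree of OR [3, 14]. It also underlies the agnostic learner of Kalai et al. [10], which takes time $n^{O(\sqrt K)}$ on conjunctions of $K$ literals at constant error. Diakonikolas, Kane, and Ren [8] and Chen, Patel, and Servedio [4] learn conjunctions of any length in time $\exp(\tilde O(n^{1/3}))$. That bound is better than ours for $K$ close to $n$, but it gives no improvement on $n^{O(\sqrt K)}$ when $n\ge K^{3/2}$. Our exponent depends on $n$ only polylogarithmically.

Several of our ingredients have precedents. Branching on a frequent coordinate is from the statistical query algorithm of [8]. Our guess of $S$ is updated by multiplicative weights [13], and describing a container by a short fingerprint is in the spirit of [11]. Expanding a union by its first true event is central to [1, 15]. Damping a polynomial outside the range where it is accurate appears in [16]. What is new here is the dichotomy between improving the guess and shrinking the instance, and the recursion built on it.

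## 2 Preliminaries

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$ with $n\geq2$, and let $\lambda=\lceil\ln 3n\rceil$. A RUM is a distribution $D$ over the permutations of $[n]$. For a non-empty slate $S$, let $D_S$ be the distribution of its highest-ranked item. A *$(K,\epsilon)$-reconstruction* of $D$ is a function that maps each slate $S$ with $|S|\le K$ to a distribution within total variation distance $\epsilon$ of $D_S$.

### 2.2 Query models

As in [7], a MAX-SAMPLE query on $S$ returns an independent sample from $D_S$, and a MAX-DIST query returns $D_S$ itself. An algorithm is *non-adaptive* if it chooses all its slates before seeing any answer. Our algorithm uses the weaker oracle, and the lower bound holds for the stronger one.

### 2.3 Relationship to random sets

Let $B$ be a random subset of a set $U$ with $|U|\le n$. For $F,J\subseteq U$ define

$$A_F(B)=\mathbf 1[B\cap F=\varnothing],\qquad z_J(B)=\mathbf 1[J\subseteq B].$$

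We also write $z_i$ for a single item and $z_I$ for a sequence of items. For a function $f$ of $B$, let $\|f\|=\mathbb E_B|f(B)|$. For a vector $w$ indexed by $U$, let $w(F)=\sum_{i\in F}w_i$. An *avoidance query* on $F$ returns $A_F(B)$ for a fresh copy of $B$.

**Observation 2.1.** *Fix an item $i$, let $U=[n]\setminus\{i\}$, and let $B$ be the set of items ranked above $i$. Then $D_{F\cup\{i\}}(i)=\mathbb E[A_F]$ for every $F\subseteq U$. An avoidance query on $F$ can be answered with one* MAX-SAMPLE *query on $F\cup\{i\}$.*

We use two known facts about polynomials.

**Fact 2.1** ([3]). *There is a constant $c_*$ such that, for all integers $\Lambda,k\ge1$, some univariate polynomial $p$ of degree $d\le\min(\Lambda,c_*\sqrt{\Lambda k})$ has $p(0)=1$ and $|p(x)|\le e^{-k}$ for $x=1,\dots,\Lambda$.*

Such a $p$ can be found by linear programming. By Newton's formula,

$$p(|B\cap S|)=\sum_{J\subseteq S,\ |J|\le d}a_{|J|}\,z_J(B),\tag{2.1}$$

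where $a_j$ is the $j$th forward difference of $p$ at $0$. Since $j\le d\le\Lambda$, we have $|a_j|\le2^j$. So for any $S\subseteq U$, the absolute values of the coefficients in (2.1) sum to at most $(2n+1)^d\le e^{\lambda d}$.

**Fact 2.2** ([14], in the dual form of [2]). *For each $m\ge1$ there are an integer $d\ge0$ with $d+1=\Omega(\sqrt m)$ and random sets $B_0,B_1\subseteq[m]$ with the following properties. For every $Q$ with $|Q|\le d$, the sets $B_0\cap Q$ and $B_1\cap Q$ have the same distribution. Also, $\Pr[B_0=\varnothing]-\Pr[B_1=\varnothing]>2/3$.*

## 3 A non-adaptive lower bound

We begin with the benchmark, which follows from Fact 2.2 by a standard hiding argument.

**Theorem 3.1.** *Let $2\le K\le n$. A non-adaptive algorithm that, for every RUM, returns a $(K,1/3)$-reconstruction with probability at least $2/3$ makes at least $\frac13(n/K)^{\Omega(\sqrt K)}$* MAX-DIST *queries.*

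*Proof.* Apply Fact 2.2 with $m=K-1$, and identify $[m]$ with a uniformly random $m$-subset $Y\subseteq[n-1]$. For $a\in\{0,1\}$, let the RUM $D^a$ rank four groups in this order: the items outside $Y\cup\{n\}$, then $B_a$, then $n$, then $Y\setminus B_a$. Each group is sorted by index.

If a slate $Q$ has an item outside $Y\cup\{n\}$, its winner does not depend on $B_a$. Otherwise its winner is a function of $B_a\cap Q$. So $D^0_Q=D^1_Q$ unless $Q\setminus\{n\}$ is a subset of $Y$ with more than $d$ items. For fixed $Q$, this has probability at most $(K/n)^{d+1}$.

No output is correct for both RUMs, as their distributions on $Y\cup\{n\}$ are more than $2/3$ apart. With $q$ queries, the two success probabilities therefore sum to at most $1+q(K/n)^{d+1}$. This sum must be at least $4/3$. ■

## 4 A table of adaptive statistics

In this section and the next we work with a random set $B\subseteq U$ and an integer budget $1\le T\le n$. The learner estimates a table of statistics that does not depend on the set $S$ to be predicted. Each statistic has a short name, whose meaning depends on earlier estimates.

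A *plan* $v$ is a sequence of moves. It determines a function $h_v:2^U\to[0,1]$ and a non-negative vector $w_v$ with $w_v(U)\le1$. We think of $h_v$ as a subpopulation and of $w_v$ as a guess of $S$. The table holds an estimate $\hat m(v)\in[0,1]$ of $\|h_v\|$.

The empty plan has $h\equiv1$ and $w$ uniform. The moves that may follow a plan $v$ change $(h,w)=(h_v,w_v)$ as follows.

- **Reset** makes $w$ the uniform distribution on $U$.
- **Pin**$^+(i)$ multiplies $h$ by $z_i$, and **Pin**$^-(i)$ multiplies it by $1-z_i$. We write $v\cdot I$ for $v$ followed by Pin$^+$ of each item of the sequence $I$.
- **Screen**$(R)$ takes an integer $1\le R\le T$. Call $i$ *$R$-heavy* if $\hat m(v\cdot i)>\hat m(v)/(16R)$. The move first sets $w_i=0$ for all $R$-heavy $i$, without renormalizing. It has two versions: a *miss* then multiplies $h$ by $(1-w(B))^R$, and a *hit* multiplies it by $1-(1-w(B))^R$.
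- **Boost** takes a sequence $I=(i_1,\dots,i_\ell)$, where $\ell\ge0$, and integers $0\le r_0,\dots,r_\ell\le|U|$. For a sequence $J$, let $\mathrm{Top}_r(J)$ be the $r$ items $i$ with the largest values of $\hat m(v\cdot J\cdot i)$, with ties broken by index. The *container* of the move is
$$N=\bigcup_{j=0}^{\ell}\mathrm{Top}_{r_j}(i_1,\dots,i_j).$$
The move doubles $w$ on $N$ and then divides all of $w$ by $1+w_v(N)$.

A Boost has length $\ell+1$, and every other move has length $1$. The length of a plan is the total length of its moves. There are $n^{O(b)}$ plans of length at most $b$. A table is *$\tau$-accurate* if $|\hat m(v)-\|h_v\||\le\tau$ for all its entries.

**Lemma 4.1.** *Let $b\ge1$ and $0<\tau<1$. With probability at least $1-1/(20n)$, we can build a $\tau$-accurate table of all plans of length at most $b$. This takes $n^{O(b)}\tau^{-2}$ time and avoidance queries, each query on at most $bT$ items.*

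*Proof.* We fill the table in increasing order of the number of Screens and Boosts. The definition of $h_v$ refers only to plans that have fewer such moves and are no longer than $v$. So $h_v$ is determined by the time we reach $v$.

We have $z_i=1-A_{\{i\}}$. Also, $(1-w(B))^R=\mathbb E_F[A_F(B)]$, where $F$ collects $R$ independent draws from $w$, and each draw yields no item with probability $1-w(U)$. Thus $h_v$ is a product of at most $b$ factors of the form $\mathbb E_F[A_F]$ or $1-\mathbb E_F[A_F]$, with $|F|\le T$.

Draw $F$ independently for each factor, and expand the product using $A_FA_{F'}=A_{F\cup F'}$. This gives at most $2^b$ terms $\pm A_F$, each with $|F|\le bT$. One query per term yields an unbiased estimate of $\|h_v\|$ of magnitude at most $2^b$. We average $O(4^b\tau^{-2}b\lambda)$ such estimates and clip the result to $[0,1]$. Hoeffding's inequality, conditioned on the earlier entries, and a union bound complete the proof. ■

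## 5 Predicting from the table

We now show that every $A_S$ with $|S|\le K$ is close to a linear combination of tabulated functions. The recursion needs this statement inside an arbitrary subpopulation.

**Definition 5.1.** A *$(K,k)$-routine of cost $b$* is a randomized procedure with the following behavior. It receives a plan $v$, a set $S\subseteq U$ with $|S|\le K$, a number $\tau>0$, and a $\tau$-accurate table of the plans that extend $v$ by length at most $b$. In time $e^b$, it outputs such plans $v_j$ and coefficients $c_j$ with $\sum_j|c_j|\le e^b$. The function $P=\sum_jc_jh_{v_j}$ satisfies

$$\mathbb E\,\|P-h_vA_S\|\le e^{-k}\|h_v\|+e^b\tau,$$

where the expectation is over the randomness of the procedure.

The polynomial method is the base case.

**Lemma 5.1.** *For all integers $K,k\ge1$ there is a $(K,k)$-routine of cost $O(\lambda\min(K,\sqrt{Kk}))$.*

*Proof.* Apply Fact 2.1 with $\Lambda=\min(K,n)$, using the exact interpolating polynomial if $k\ge\Lambda$. Multiply (2.1) by $h_v$, and note that $h_vz_J=h_{v\cdot J}$. ■

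### 5.1 Splitting the population

In the next two lemmas, $K\le n$ and $R\le T$, and $K,R,k,s,t,g$ are positive integers. We fix $S$ with $|S|\le K$.

A Boost following $v$ is *useful* if its sequence has at most $s$ items and its container $N$ satisfies

$$|S\cap N|\ge\max\big(g,\ 4K\,w_v(N)\big).$$

We also define the mass of the users whose sets are dense with respect to the guess:

$$\xi_v=\big\|h_v\cdot\mathbf 1[w_v(B)>3/R]\big\|.$$

**Lemma 5.2.** *Let $H=1+3K\lambda/g$. There is an $L=O(Rk+H(s+t))$ for which the following holds. Let $v_0$ be a plan, let $h=h_{v_0}$, and suppose we have a $\tau$-accurate table of the extensions of $v_0$ by length at most $L$. In time $2^{O(L)}n^{O(s)}$, we can find a set $\mathcal G$ of at most $2^L$ such extensions with these properties.*

1. *$\sum_{v\in\mathcal G}h_v\le h$, and*
$$\Big\|hA_S-\sum_{v\in\mathcal G}h_vA_S\Big\|\le\big(e^{-k-3}+H2^{-t/2}\big)\|h\|+36R\,2^L\tau.$$
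2. *$\sum_{v\in\mathcal G}\xi_v\le H2^{-t/2}\|h\|$.*
3. *No $v\in\mathcal G$ has a useful Boost.*

*Proof.* We grow a tree of plans whose root is $v_0$ followed by a Reset. The Boosts on a path cut it into *blocks*. All counts below start at the root. At a node $v$, we apply the first of these rules that fits.

- (a) If $\hat m(v)<35R\tau$, or the path has $32R(k+3)$ Pins, *discard* $v$.
- (b) If the current block has $t$ Screens, proceed as follows. If more than $t/2$ of them are hits, discard $v$. Otherwise, if there is a useful Boost, apply one to get the only child of $v$. Otherwise, make $v$ a leaf and put it in $\mathcal G$.
- (c) If some $i\in S$ is $R$-heavy, pick one and create the children Pin$^+(i)$ and Pin$^-(i)$. The first is a leaf, which we call *settled*.
- (d) Create the two children Screen$(R)$.

*Depth.* A Screen is made only when no item of $S$ is heavy, so it does not change $w$ on $S$. The potential $\sum_{i\in S}\ln w_i$ starts at no less than $-K\lambda$ and never exceeds $0$. A useful Boost increases it by at least

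$$|S\cap N|\ln2-K\,w(N)\ \ge\ (\ln2-\tfrac14)\,|S\cap N|\ \ge\ g/3.$$

So each path has at most $H$ blocks and has length $O(Rk+H(s+t))$. The rules consult plans that are longer by at most $s+1$, and they examine $n^{O(s)}$ Boosts. This gives the bounds on $L$, on the number of leaves, and on the time. Property 3 holds by construction.

*A random walk.* The functions of the children of a node sum to the function of that node. Draw $B$, enter the root with probability $h(B)$, and move from a node $v$ to its child $v'$ with probability $h_{v'}(B)/h_v(B)$. This walk visits $v$ with probability $\|h_v\|$.

If rule (a) does not apply at $v$, then $\|h_v\|\ge34R\tau$. By accuracy, a heavy item then has $\|h_vz_i\|\ge\|h_v\|/(32R)$, and any other item has $\|h_vz_i\|\le\|h_v\|/(8R)$. Conditioned on reaching $v$, rule (c) therefore settles the walk with probability at least $1/(32R)$. Since $1-(1-w(B))^R\le R\,w(B)$, rule (d) gives a hit with conditional probability at most $1/8$.

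*Property 1.* The functions of the leaves sum to $h$, and $h_vA_S=0$ at a settled leaf. It remains to bound the discarded mass.

- Nodes with a small estimate have mass at most $36R\tau$ each.
- Nodes discarded at the limit on Pins have total mass at most $(1-\frac1{32R})^{32R(k+3)}\|h\|\le e^{-k-3}\|h\|$.
- For each $j$, the nodes discarded for too many hits in block $j$ have total mass at most $2^t8^{-t/2}\|h\|=2^{-t/2}\|h\|$. This is a union bound over the positions of the hits.

*Property 2.* Now condition on $B$ and on entering the root. Call a Screen *lucky* if it is a miss although $w(B)>3/R$, where $w$ is the vector used in that Screen. Whatever the past, a Screen is lucky with probability at most $e^{-3}<1/8$.

Within a block, $w$ can only decrease. So if the walk ends at some $v\in\mathcal G$ with $w_v(B)>3/R$, its last block has at least $t/2$ lucky Screens. The probability that some block has that many is at most $H2^t8^{-t/2}$. Multiplying by $h(B)$ and averaging over $B$ gives the claim. ■

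### 5.2 Setting aside the exceptional items

When no Boost is useful, conditioning on a few items of $S$ has little effect on the expected size of $B\cap S$, apart from a small exceptional set.

**Lemma 5.3.** *Suppose that $v$ has no useful Boost and that the table is $\tau$-accurate. In time $n^{O(s)}$, we can assign a set $N(I)$ to each sequence $I$ of at most $s$ distinct items of $S$, so that the following hold.*

1. *$|S\cap N(I)|<g$, and $N(I')\subseteq N(I)$ whenever $I'$ is a prefix of $I$.*
2. *Call $(i_1,\dots,i_\ell)$ free if $i_j\notin N(i_1,\dots,i_{j-1})$ for all $j$. Then*
$$\sum_{I\text{ free},\ |I|=s}\|h_vz_I\|\le(12K/R)^s\|h_v\|+(13n)^s\cdot5K(\xi_v+\tau).$$

*Proof.* Write $w=w_v$, and consider the additive set function

$$\phi(N)=|S\cap N|-4K\,w(N).$$

We define $N(I)$ by induction on the length of $I$. Let $N^-$ be the set assigned to $I$ without its last item, and let $N^-=\varnothing$ if $I$ is empty. Choose $r\ge0$ to maximize $\phi(N^-\cup\mathrm{Top}_r(I))$, and put $N(I)=N^-\cup\mathrm{Top}_r(I)$.

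Since $r=0$ is allowed, $\phi(N(I))\ge0$. Moreover, $N(I)$ is the container of a Boost with sequence $I$. That Boost is not useful, so $|S\cap N(I)|<g$. This proves property 1.

The sets $\mathrm{Top}_{r'}(I)$ are nested. So the choice of $r$ gives $\phi(\mathrm{Top}_{r'}(I)\setminus N(I))\le0$ for every $r'$, and hence

$$\big|(S\setminus N(I))\cap\mathrm{Top}_{r'}(I)\big|\le4K\,w(\mathrm{Top}_{r'}(I)).$$

The vector $(\hat m(v\cdot I\cdot i))_{i\in U}$ is a non-negative combination of the indicators of the sets $\mathrm{Top}_{r'}(I)$. Taking the same combination of these inequalities gives

$$\sum_{i\in S\setminus N(I)}\hat m(v\cdot I\cdot i)\le4K\sum_{i\in U}w_i\,\hat m(v\cdot I\cdot i).$$

We pass to the true values and split according to whether $w(B)\le3/R$:

$$\sum_{i\in S\setminus N(I)}\|h_vz_Iz_i\|\le4K\,\|h_vz_I\,w(B)\|+5K\tau\le\frac{12K}R\|h_vz_I\|+5K(\xi_v+\tau).$$

Let $M_\ell$ be the sum of $\|h_vz_I\|$ over the free sequences of length $\ell$. Then $M_0=\|h_v\|$ and

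$$M_{\ell+1}\le(12K/R)M_\ell+n^\ell\cdot5K(\xi_v+\tau).$$

Since $12K/R\le12n$, property 2 follows by induction. ■

### 5.3 Trading size for precision

**Lemma 5.4.** *There is an absolute constant $C$ with the following property. For all integers $T\le K\le n$ and $k\ge1$, there are positive integers*

$$K'\le C\lambda^3\,k\,\frac KT,\qquad k'\le C\lambda^3\,k\sqrt{\frac KT}$$

*such that any $(K',k')$-routine of cost $b'$ yields a $(K,k)$-routine of cost $b'+C(T\lambda^2+k')$.*

*Proof.* Let $c_0,c_1,c_2$ be large integer constants, chosen in this order. Set

$$R=\lceil T/k\rceil,\qquad\Delta=\big\lceil\sqrt{K/T}\,\big\rceil,\qquad\Lambda=c_0k\Delta^2\lambda^2,\qquad s=c_1k\Delta\lambda^2,$$

$$g=\Delta^2s,\qquad t=k'=c_2s\lambda,\qquad K'=6\Delta s+t.$$

Since $K/T\le\Delta^2\le4K/T$, the bounds on $K'$ and $k'$ hold. In Lemma 5.2 we have $H\le1+3T\lambda/s$, and so $L=O(T\lambda^2+t)$.

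Let $p$ be the polynomial of Fact 2.1 for the range $\Lambda$ and error $e^{-k-3}$. Its degree is $d\le2c_*\sqrt{c_0}\,k\Delta\lambda$. Put $\Gamma=e^{\lambda d}$ and $p_S(B)=p(|B\cap S|)$. By (2.1), $|p_S|\le\Gamma$ everywhere.

Let $v_0$ be the input plan, let $h=h_{v_0}$, and compute $\mathcal G$ by Lemma 5.2. Choose $F\subseteq S$ by keeping each item independently with probability $1/\Delta$. Independently, choose a uniformly random order $\prec$ on $S$.

*Step 1: replacing $S$ by $F$.* Fix $B$ and compare $p_SA_F$ with $A_S$. They are equal if $B\cap S=\varnothing$. They differ by at most $e^{-k-3}$ if $1\le|B\cap S|\le\Lambda$. If $|B\cap S|>\Lambda$, then $A_F(B)=1$ with probability at most $e^{-\Lambda/\Delta}$. Thus, for every $B$,

$$\mathbb E_F|p_SA_F-A_S|\le e^{-k-3}+\Gamma e^{-\Lambda/\Delta}.\tag{5.1}$$

*Step 2: expanding $A_F$.* Fix $v\in\mathcal G$, and take the sets $N(I)$ of Lemma 5.3. We build a tree of sequences of depth at most $s$. Each node $I$ has a set $G_I$ of items that have been set aside and a set $O_I$ of open items.

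At the root, $G_\varnothing=F\cap N(\varnothing)$ and $O_\varnothing=F\setminus N(\varnothing)$. A node $I$ with $|I|<s$ has one child $Ij$ for each $j\in O_I$. With $O'=\{i\in O_I:i\prec j\}$, we set

$$G_{Ij}=G_I\cup\big(O'\cap N(Ij)\big),\qquad O_{Ij}=O'\setminus N(Ij).$$

Splitting on the first item of $O_I$ that lies in $B$ gives

$$z_IA_{G_I\cup O_I}=z_IA_{G_I}-\sum_{j\in O_I}z_{Ij}A_{G_{Ij}\cup O_{Ij}}.$$

Iterating from the root, we obtain

$$A_F=\sum_{|I|<s}(-1)^{|I|}z_IA_{G_I}+(-1)^s\sum_{|I|=s}z_IA_{G_I\cup O_I},\tag{5.2}$$

where both sums range over the nodes of the tree.

Every node is a free sequence that lies in $F$ and is decreasing in $\prec$. Whether a sequence is free does not depend on $F$ or $\prec$. So a given free sequence of length $s$ is a node with probability at most $\Delta^{-s}/s!$. We also have $12K/(R\Delta)\le12k\Delta\le s/e^2$. By Lemma 5.3 and $s!\ge(s/e)^s$,

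$$\mathbb E\sum_{\text{nodes }I,\ |I|=s}\|h_vz_I\|\le e^{-s}\|h_v\|+(13n)^s\cdot5K(\xi_v+\tau).\tag{5.3}$$

*Step 3: the recursive calls.* A node $I$ with $|I|<s$ is *kept* if $|G_I|\le K'$. We have $G_I\subseteq F\cap N(I)$. For a fixed sequence $I$, the size of $F\cap N(I)$ is binomial with mean less than $g/\Delta=\Delta s\le K'/6$. By the Chernoff bound, $I$ is a node that is not kept with probability at most $2^{-K'}$. There are at most $n^s$ sequences of length less than $s$.

For each kept node, we call the $(K',k')$-routine on the plan $v\cdot I$ and the set $G_I$. It returns an approximation $P_{v,I}$ to $h_vz_IA_{G_I}$. Put $P_v=\sum_{I\text{ kept}}(-1)^{|I|}P_{v,I}$. By (5.2) and (5.3),

$$\mathbb E\|P_v-h_vA_F\|\le\big(e^{-s}+n^s2^{-K'}+n^se^{-k'}\big)\|h_v\|+(13n)^s\,5K(\xi_v+\tau)+n^se^{b'}\tau.\tag{5.4}$$

Our output is

$$P=p_S\sum_{v\in\mathcal G}P_v.$$

By (2.1), multiplying by $p_S$ only appends up to $d$ Pins to each plan, so $P$ has the required form.

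*Step 4: the error.* We combine (5.1), (5.4), and properties 1 and 2 of Lemma 5.2. The result is $\mathbb E\|P-hA_S\|\le E_1\|h\|+E_2\tau$, where

$$E_1=2e^{-k-3}+H2^{-t/2}+\Gamma\Big(e^{-\Lambda/\Delta}+e^{-s}+n^s2^{-K'}+n^se^{-k'}+(13n)^s\,5KH2^{-t/2}\Big),$$

$$E_2=2^L\Big(36R+\Gamma(13n)^s\,5K+\Gamma n^se^{b'}\Big).$$

Recall that $\ln\Gamma\le2c_*\sqrt{c_0}\,k\Delta\lambda^2$, while $\Lambda/\Delta=c_0k\Delta\lambda^2$. So a large $c_0$ gives $\Gamma e^{-\Lambda/\Delta}\le e^{-k-3}$. A large $c_1$ then gives $\Gamma e^{-s}\le e^{-k-3}$.

Each of the four terms that involve $t$, $k'$, or $K'$ is at most $e^{O(s\lambda)}2^{-t/2}$, where the implied constant does not depend on $c_2$. Since $s\ge k$, a large $c_2$ makes each of them at most $e^{-k-3}$. Hence $E_1\le8e^{-k-3}\le e^{-k}$.

*Step 5: the cost.* Every plan that is used extends $v_0$ by length at most $L+s+b'+d$. The absolute values of the coefficients sum to at most $\Gamma2^Ln^se^{b'}$. This quantity, the running time, and $E_2$ are all at most $\exp(b'+O(L+t))$, and $L+t=O(T\lambda^2+k')$. ■

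### 5.4 Solving the recursion

Ignoring logarithms, one application of Lemma 5.4 takes $(K,1)$ to $(K/T,\sqrt{K/T})$. Lemma 5.1 then has cost $(K/T)^{3/4}$, which equals $T$ for $T=K^{3/7}$. This is already below the square root, and further applications lower the exponent.

**Lemma 5.5.** *Fix a constant $\gamma\in(\sqrt2-1,1/2)$. For integers $1\le K\le n$ and $k\ge1$, and for $T=\lceil K^\gamma\rceil$, there is a $(K,k)$-routine of cost $T(\lambda k)^{O(1)}$. The implied constant depends only on $\gamma$.*

*Proof.* Let $x_0=1/\gamma-1$, which lies in $(1,\sqrt2)$, and let $u_0=-1$. As long as $x_j+u_j>0$, define

$$x_{j+1}=x_j+u_j,\qquad u_{j+1}=u_j+x_j/2.$$

Every $x_j$ so defined is positive, and hence $u_j\ge-1$. A direct computation gives

$$x_j+\sqrt2\,u_j=\big(1+1/\sqrt2\big)^j\,(x_0-\sqrt2).$$

The right side is negative, so $u_j<0$ throughout. The right side also tends to $-\infty$, whereas the left side exceeds $-\sqrt2$. So the sequence stops at an index $J$ that depends only on $\gamma$, and $x_J+u_J\le0$.

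Starting from $(K_0,k_0)=(K,k)$, we apply Lemma 5.4 up to $J$ times. We replace $K_j$ by $n$ whenever it is larger, which is harmless since $|U|\le n$. By induction,

$$K_j\le T^{1+x_j}(\lambda k)^{O(1)},\qquad k_j\le T^{1+u_j}(\lambda k)^{O(1)}.$$

Since $u_j<0$, each application adds $T(\lambda k)^{O(1)}$ to the cost.

If some $K_j$ is less than $T$, we stop there and use Lemma 5.1, at cost $O(\lambda T)$. Otherwise we use Lemma 5.1 at index $J$, where

$$\sqrt{K_Jk_J}\le T^{1+(x_J+u_J)/2}(\lambda k)^{O(1)}\le T(\lambda k)^{O(1)}.\qquad■$$

## 6 Reconstruction on bounded slates

**Theorem 6.1.** *For every constant $\gamma>\sqrt2-1$ there are a constant $c$ and an adaptive algorithm with the following guarantee. Let $2\le K\le n$ and $0<\epsilon\le1/2$, and let $D$ be any RUM on $[n]$.*

- *With probability at least $9/10$, the algorithm returns a $(K,\epsilon)$-reconstruction of $D$.*
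- *The number of* MAX-SAMPLE *queries, the running time, and the time to evaluate the output on a slate are each at most $\exp(K^\gamma\log^c(n/\epsilon))$.*
- *Each queried slate has at most $K^{2\gamma}\log^c(n/\epsilon)$ items.*

*Proof.* We may assume $\gamma<1/2$. Let $k=\lceil\ln(8K/\epsilon)\rceil$, let $b$ be the cost of the routine of Lemma 5.5, and let $\tau=\epsilon e^{-b}/(16K)$. For each item $i$, we build the table of Lemma 4.1 for the random set of Observation 2.1. These are the only queries. All $n$ tables are $\tau$-accurate with probability at least $19/20$, and we assume that they are.

Consider a slate $S$ with $|S|\le K$ and an item $i\in S$. Using the table of $i$, run the routine on the empty plan and the set $S\setminus\{i\}$. From its output, form $y=\sum_jc_j\,\hat m(v_j)$. Then $|y-\mathbb E_B[P]|\le e^b\tau$, and so

$$\mathbb E\,|y-D_S(i)|\le e^{-k}+2e^b\tau\le\frac{\epsilon}{4K}.$$

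By Markov's inequality, $y$ is within $\epsilon/K$ of $D_S(i)$ with probability at least $3/4$.

The algorithm stores $O(K\lambda)$ independent random strings for the routine. Its estimate of $D_S(i)$ is the median of the resulting values of $y$, clipped to $[0,1]$. There are at most $n^{K+1}$ pairs $(S,i)$. By a Chernoff bound and a union bound, all the estimates are within $\epsilon/K$ with probability at least $19/20$.

On each slate, the vector of estimates is then within $\epsilon$ of $D_S$ in $\ell_1$ norm. Normalizing it to sum to one moves it by at most $\epsilon$ more, so the total variation error is at most $\epsilon$. The resource bounds follow from Lemma 4.1 and $b\le K^\gamma\,\mathrm{polylog}(n/\epsilon)$. ■

Take $K=\lfloor\sqrt n\rfloor$, $\epsilon=1/3$, and $\gamma=0.415$. Then Theorems 3.1 and 6.1 give the separation stated in Section 1.1.

### 6.1 Agnostic learning of short conjunctions

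**Corollary 6.1.** *Fix a constant $\gamma>\sqrt2-1$, and let $1\le K\le n$ and $0<\epsilon\le1/2$. Suppose we are given independent examples from an arbitrary distribution on $\{0,1\}^n\times\{0,1\}$. Let $\mathrm{opt}$ be the least error of a conjunction of at most $K$ literals. In time $\exp(K^\gamma\,\mathrm{polylog}(n/\epsilon))$, with probability at least $9/10$, we can find a randomized classifier with error at most $\mathrm{opt}+\epsilon$.*

*Proof.* Let $U$ be the set of $2n$ literals, and let $B$ be the set of literals that an example falsifies. The conjunction of the literals in $S$ is then $A_S$. We use Sections 4 and 5 with $2n$ in place of $n$, and we answer avoidance queries from examples.

Take $k=\lceil\ln(4/\epsilon)\rceil$, take $b$ from Lemma 5.5 (assuming again that $\gamma<1/2$), and let $\tau=\epsilon e^{-b}/4$. Suppose the table is $\tau$-accurate. Then every conjunction of at most $K$ literals is within $\epsilon/2$, in the norm $\|\cdot\|$, of a combination $P$ of the tabulated functions whose coefficients have $\ell_1$ norm at most $e^b$. There are $n^{O(b)}$ tabulated functions. They take values in $[0,1]$ and are easy to evaluate on an example.

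We finish with $\ell_1$ regression, as in [10]. On a fresh sample, we minimize the mean of $|P-y|$ over all such combinations by linear programming, where $y$ is the label. The standard Rademacher bound for an $\ell_1$ ball shows that $\mathrm{poly}(e^b,\lambda,1/\epsilon)$ examples suffice to obtain $\mathbb E|P-y|\le\mathrm{opt}+\epsilon$ with probability at least $19/20$. The classifier predicts $1$ with probability $P$, clipped to $[0,1]$. Its error is at most $\mathbb E|P-y|$. ■

## 7 Conclusions

We have shown that approximate degree governs only the non-adaptive cost of reconstructing a RUM on bounded slates. An adaptive learner lowers the power of $K$ in the exponent from $1/2$ to any constant above $\sqrt2-1$, at the price of polylogarithmic factors in that exponent.

We do not know whether $\sqrt2-1$ is optimal, and we prove no adaptive lower bound here. The loss in our recursion has a single source. After Lemma 5.2, the expected size of $B\cap S$ may still be about $K/T$, and correcting for the subsampling multiplies the precision parameter $k$ by the square root of that number. Can this loss be avoided, bringing the exponent down to $K^{o(1)}$? It would also be useful to reduce the polylogarithmic factor to a single $\log n$, so that the improvement applies to slates of fixed size in an arbitrarily large catalog.
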